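# Minimax detection of a sparse vector from two observations with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n\ge2$ independent copies of a $d$-dimensional Gaussian vector with $s$-sparse mean $\theta$ and a covariance matrix about which nothing is known. We construct a test of $\theta=0$ that has no tuning parameter and has level exactly $\alpha$ for every covariance matrix. Already for $n=2$, it attains the separation rate that Wang, Yang and Tsybakov obtained from one observation when the sparsity, the variances and a bound on the Frobenius norm are given. Its dependence on $n$ and $\alpha$ is also minimax optimal: the only price of the unknown covariance is that a Student quantile replaces a normal one. If $s$ is known, a second exact test attains a finer rate, which accounts for unequal variances. Adapting to $s$ at this finer rate costs a factor of exact order $(\log d/\log\log d)^{2/(n-1)}$.

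**Keywords:** adaptation, correlated noise, minimax testing, rotation test, sparsity.

## 1. Introduction

We study the model
$$Y^{(1)},\dots,Y^{(n)}\ \text{ i.i.d. }\ \mathcal N(\theta,n\Sigma),\tag{1}$$
where $\theta$ belongs to the set $B_0(s)$ of vectors in $\mathbb R^d$ with at most $s$ non-zero entries, and $\Sigma$ is an arbitrary covariance matrix. The scaling makes the average $\bar Y$ have law $\mathcal N(\theta,\Sigma)$, so (1) describes one measurement of fixed precision recorded in $n$ independent parts. We write
$$\sigma_i^2=\Sigma_{ii},\qquad \sigma^2=\max_i\sigma_i^2,\qquad \rho=\|\Sigma\|_F/\sigma^2 .$$
The problem is to test $H_0:\theta=0$. We call a test *valid* if its type I error is at most $\alpha$ for every $\Sigma$, and *exact* if that error always equals $\alpha$.

For $n=1$, Wang, Yang and Tsybakov [16] consider noise with known equal variances and a known upper bound $\rho$ on the Frobenius norm of its correlation matrix. They prove that the squared minimax separation in $\ell_2$ is of order $\sigma^2\phi(s,\rho^2)$, where
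$$\phi(s,\rho^2)=\begin{cases}s\log(1+\rho^2/s^2)&\text{if } s\le\rho,\\ \rho&\text{otherwise.}\end{cases}$$
This extends the rate for $\Sigma=\sigma^2I$ found by Baraud [1] and Collier, Comminges and Tsybakov [5]. The test in [16] takes $s$, $\rho$ and the variances as inputs. We ask how many parts the measurement must be recorded in before all these inputs can be dropped.

Other minimax results for one observation assume that $\Sigma$ is known. Examples are Hall and Jin [8], Kotekal and Gao [9] and, for arbitrary diagonal matrices, Chhor, Mukherjee and Sen [4]. With unknown $\Sigma$, tests against sparse alternatives let $n$ grow faster than a power of $\log d$ and restrict the dependence [2, 18]. Quadratic statistics [3] can be calibrated for fixed $n$ as $d\to\infty$ [13], but they do not exploit sparsity.

Exact calibration for fixed $n$ and $d$ is classical and rests on rotation invariance. See Läuter [11], Läuter, Glimm and Kropf [12] and Langsrud [10], and [15] for a recent use of rotations in the two-sample problem. Dobriban [7] proves consistency of such randomization tests, in particular for sparse vectors detected through the sup-norm. To our knowledge, no valid test was known to attain $\sigma^2\phi(s,\rho^2)$ over the whole range of $s$.

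We show that two parts suffice. Put
$$\kappa=(n-1)\big(\alpha^{-2/(n-1)}-1\big).$$
This has the order of the squared two-sided $\alpha$-quantile of Student's distribution with $n-1$ degrees of freedom. One exact test attains the squared separation
$$\sigma^2\big[\phi(s,\rho^2)+(s\wedge\rho)\kappa\big]$$
for all $s$ and $\Sigma$, with constants free of $d$, $n$ and $\alpha$. We prove a matching lower bound, and show that for $n=1$ no valid test has a finite separation radius. We then locate a limit of this free adaptation. A finer rate is attainable when $s$ is known, but adapting to $s$ at that rate has an unbounded cost, which we determine.

Our test combines two statistics. The first is a version of Läuter's principal component test. The second reweights each coordinate by the exponential of its sum of squares. Weights based on sums of squares were used in multiple testing by Westfall, Kropf and Finos [17], and exponentially reweighted scatter matrices appear in non-Gaussian component analysis [14]. The new ingredient is a rotation invariant rule for the exponent, which replaces a search over sparsity and noise levels. From [16] we take the block construction for lower bounds and the use of covariance bounds that are quadratic in the correlation.

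Section 2 treats unknown $s$ and Section 3 known $s$. Section 4 gives the cost of adaptation at the finer rate. The proofs are in Section 5.

**Notation.** Throughout, $\alpha,\eta\in(0,1/4]$, and $\Sigma\ne0$ in statements about power and risk. We write $\mathbf P_{\theta,\Sigma}$ for the law of (1), $S$ for the support of $\theta$, and $Q=\|\theta\|_2^2$. The principal submatrix indexed by $\mathcal I$ is $\Sigma_{\mathcal I\mathcal I}$. The Euclidean norm on $\mathbb R^m$ is $|\cdot|$, and $\sin(v,v')=(1-\langle v,v'\rangle^2)^{1/2}$ for unit vectors. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_\eta$ hides constants depending only on $\eta$.

## 2. Testing when the sparsity and the covariance are unknown

Unless stated otherwise, $m=\min\{n,\,1+\lceil\log(1/\alpha)\rceil\}$. Fix an $n\times m$ matrix $V$ with orthonormal columns, the first being $n^{-1/2}(1,\dots,1)^\top$, and set $X=n^{-1/2}[Y^{(1)},\dots,Y^{(n)}]V$. The rows of $X$ are
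$$x_i=\theta_iu+e_i\in\mathbb R^m,\qquad u=(1,0,\dots,0)^\top,$$
where the matrix with rows $e_i$ has independent $\mathcal N(0,\Sigma)$ columns. Under $H_0$ the law of $X$ is invariant under a common rotation of its rows. Our tests try to recover $u$ by a rule that favors no direction, and reject when they succeed.

Given unit vectors $\hat u_1,\dots,\hat u_J$, define
$$\hat p(\hat u_1,\dots,\hat u_J)=\omega\Big\{v:\ \min_j\sin(\hat u_j,v)\le\min_j\sin(\hat u_j,u)\Big\},$$
where $\omega$ is the uniform probability on the unit sphere of $\mathbb R^m$. The *leading direction* of a symmetric matrix is a unit vector drawn uniformly from its top eigenspace.

Let $A(x)=xx^\top-|x|^2I/m$, and put
$$M=\sum_{i=1}^dA(x_i),\qquad D(\lambda)=\sum_{i=1}^d\big(e^{\lambda|x_i|^2}-1\big)A(x_i),$$
$$\hat\lambda=\min\{\lambda\ge0:\ \|D(\lambda)\|_F\ge\|M\|_F/\alpha\},$$
with $\hat\lambda=0$ if the set is empty. Let $\hat u_1$ and $\hat u_2$ be the leading directions of $M$ and $D(\hat\lambda)$. Our test is
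$$\Psi^*=\mathbf 1\{\hat p(\hat u_1,\hat u_2)\le\alpha\}.$$

For $d=1$ and $m=n$, this is Student's two-sided test. For $n=2$, view $x_i$ as the complex number $Z_i=\frac12(Y_i^{(1)}+Y_i^{(2)})+\frac{\mathrm i}2(Y_i^{(1)}-Y_i^{(2)})$. The test then rejects when $\sum_iZ_i^2$ or $\sum_i(e^{\hat\lambda|Z_i|^2}-1)Z_i^2$ has argument close to zero.

**Theorem 1.** *Let $n\ge2$. The test $\Psi^*$ is exact. There is a constant $C_\eta$, depending only on $\eta$, such that $\mathbf P_{\theta,\Sigma}(\Psi^*=0)\le\eta$ for all $\Sigma$, all $1\le s\le d$ and all $\theta\in B_0(s)$ with*
$$\|\theta\|_2^2\ge C_\eta\,\sigma^2\big[\phi(s,\rho^2)+(s\wedge\rho)\kappa\big].$$

The rule for $\hat\lambda$ works because the coordinates outside $S$ cannot bring $\|D(\lambda)\|_F$ up to $\|M\|_F/\alpha$ while $\lambda\sigma^2$ is small. The contribution of the signal grows at least like $Q(e^{c\lambda Q/s}-1)$, so in the sparse regime it reaches that level first.

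For the lower bound we use the alternatives of [16]. Let $\mathcal M_\rho$ be the set of covariance matrices with unit diagonal and Frobenius norm at most $\rho$. Let $r^*(s,\rho)$ be the infimum of those $r$ for which some valid test has type II error at most $\eta$ whenever $\Sigma\in\mathcal M_\rho$, $\theta\in B_0(s)$ and $\|\theta\|_2\ge r$. The competing tests may depend on $s$ and $\rho$.

**Theorem 2.** *Let $1\le s\le d$ and $2\sqrt d\le\rho\le d$. If $n=1$, then $r^*(s,\rho)=\infty$. If $n\ge2$, then*
$$r^*(s,\rho)^2\gtrsim\phi(s,\rho^2)+(s\wedge\rho)\kappa .$$

Since $\phi(s,\cdot)$ is non-decreasing up to a constant factor, the two bounds match.

**Corollary 1.** *For $n\ge2$ and $2\sqrt d\le\rho\le d$, the quantity $r^*(s,\rho)^2$ equals $\phi(s,\rho^2)+(s\wedge\rho)\kappa$ up to factors depending only on $\eta$. The test $\Psi^*$ attains this rate for all $s$ and $\rho$ simultaneously.*

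For fixed $\alpha$ and any $n\ge2$, this is the rate of [16]. For fixed $\alpha$ it is also optimal when $\sqrt d\le\rho<2\sqrt d$, by the lower bound of [5]. We do not claim optimal dependence on $\alpha$ in that range.

If $\Sigma$ were known, we could simulate further columns of $X$ and so replace $\kappa$ by $\log(1/\alpha)$. This cannot be improved in the worst case, by the Neyman–Pearson lemma applied to one block in the proof of Theorem 2. Thus about $\log(1/\alpha)$ observations are as good as knowing $\Sigma$, whatever the dimension. Exactness does rely on the Gaussian assumption.

Studentizing each coordinate cannot give such a result. It loses a power of $d/s^2$ even for independent noise.

**Proposition 1.** *Fix $n\ge2$, let $\Sigma=I$, and let $d/s^2$ exceed a constant depending on $n$. Any level $\alpha$ test that is a function of the $d$ coordinatewise Student statistics has power at most $1/2$ at some $\theta\in B_0(s)$ with $\|\theta\|_2^2=c_n\,s\,(d/s^2)^{2/(n-1)}$, where $c_n>0$ depends only on $n$.*

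## 3. Testing and estimating the $\ell_2$-norm when the sparsity is known

The rate $\sigma^2\phi(s,\rho^2)$ is pessimistic when a few variances are large. For real $s\ge1$, set
$$\psi(s,\Sigma)=\min_{\tau\ge0}\max\{s\tau,R(\tau)\},\qquad R(\tau)^2=\sum_{i,j}\Sigma_{ij}^2\,e^{-\tau/\sigma_i^2-\tau/\sigma_j^2},$$
omitting coordinates of zero variance. The choices $\tau=0$ and $\tau=\sigma^2\log(1+\rho^2/s^2)$ show that $\psi(s,\Sigma)\le\sigma^2\phi(s,\rho^2)$. The gap can be polynomial. For $s=d^{1/4}$ and $\Sigma=\mathrm{diag}(s,1,\dots,1)$, the two sides have orders $d^{1/4}\log d$ and $d^{1/2}$.

We sort the rows into dyadic shells and discard each shell whose contribution is too large to come from $s$ rows:
$$M_j=\sum_{i=1}^dA(x_i)\mathbf 1\{2^j<|x_i|^2\le2^{j+1}\},\qquad \hat M_s=\sum_{j\in\mathbb Z}M_j\mathbf 1\{\|M_j\|_F\le s2^{j+2}\}.$$
Let $\hat v_s$ be the leading direction of $\hat M_s$, and put $\Psi_s=\mathbf 1\{\hat p(\hat v_s)\le\alpha\}$. For estimation, take $m=2$ and put $\hat N_s=(\sqrt2\,\|\hat M_s\|_F)^{1/2}$.

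**Theorem 3.** *Let $n\ge2$. For every $\Sigma$ and every $\theta\in B_0(s)$, the following holds.*

*(i) The test $\Psi_s$ is exact, and $\mathbf P_{\theta,\Sigma}(\Psi_s=0)\le\eta$ if $\|\theta\|_2^2\ge C_\eta\kappa\,\psi(s,\Sigma)$.*

*(ii) $\mathbf E_{\theta,\Sigma}(\hat N_s-\|\theta\|_2)^2\lesssim\psi(s,\Sigma)$.*

For a known diagonal $\Sigma$, the squared minimax separation found in [4] has order $s\beta+(\sum_i\sigma_i^4e^{-\beta/\sigma_i^2})^{1/2}$ for a certain $\beta=\beta(s,\Sigma)\ge0$. Taking $\tau=\beta/2$ shows that this is at least $\psi(s,\Sigma)$. So for fixed $\alpha$ and $\eta$, the test $\Psi_s$ is rate optimal at each diagonal matrix. It uses neither the variances nor the independence.

With one observation, an unknown noise level raises the squared error for estimating $\|\theta\|_2$ to $\sigma^2s/(1\vee\log(s/\rho))$ in the regime $s>\rho$ [6, 16]. Part (ii) shows that a second observation removes this loss.

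## 4. The cost of adapting to the sparsity at the finer rate

Theorems 1 and 3 cannot be merged. Let $K^*(d)$ be the infimum of those $K$ for which some valid test has type II error at most $\eta$ at every pair $(\theta,\Sigma)$ with $\theta\neq0$ and $\|\theta\|_2^2\ge K\psi(\|\theta\|_0,\Sigma)$.

**Theorem 4.** *Fix $n\ge2$, $\alpha$ and $\eta$. There are constants $c,C>0$, depending only on these, such that for all large $d$,*
$$c\Big(\frac{\log d}{\log\log d}\Big)^{2/(n-1)}\le K^*(d)\le C\Big(\frac{\log d}{\log\log d}\Big)^{2/(n-1)}.$$
*The upper bound is attained by an exact test.*

The obstruction is noise spread over about $\log d/\log\log d$ widely separated scales. Each scale can point in the direction $u$ by chance and so imitate a signal of a different sparsity.

## 5. Proofs

### 5.1. Rotations and correlated Gaussian vectors

The results of this subsection hold for any $2\le m\le n$. Note that $\|A(x)\|_F=|x|^2\sqrt{1-1/m}$ lies between $|x|^2/\sqrt2$ and $|x|^2$. For $g\sim\mathcal N(0,I_m)$ and $t<1/2$,
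$$\mathbf E|g|^{2k}e^{t|g|^2}=m(m+2)\cdots(m+2k-2)\,(1-2t)^{-m/2-k}.\tag{2}$$

**Lemma 1.** *Let $\hat u_1,\dots,\hat u_J$ be the leading directions of symmetric matrices $B_j(X)$ satisfying $B_j(XO)=O^\top B_j(X)O$ for every orthogonal $O$. Put $\hat p=\hat p(\hat u_1,\dots,\hat u_J)$.*

*(i) Under $H_0$, $\hat p$ is uniform on $[0,1]$ for every $\Sigma$.*

*(ii) We always have $\hat p\le J\min_j\sin(\hat u_j,u)^{m-1}$.*

*(iii) If $B_j=qA(u)+\Delta$ with $q>0$, then $\sin(\hat u_j,u)\le\sqrt2\,\|\Delta\|_F/q$.*

*Proof.* (i) Under $H_0$, $XO$ has the law of $X$, so the joint law of the $\hat u_j$ is invariant under a common rotation. The law of $\hat p$ is therefore unchanged if $u$ is replaced by an independent $U\sim\omega$. Given the $\hat u_j$, the variable $\min_j\sin(\hat u_j,U)$ has a continuous distribution, and $\hat p$ is its probability integral transform.

(ii) The density of $\sin(v,U)$ on $[0,1]$ is proportional to $t^{m-2}(1-t^2)^{-1/2}$. Substituting $t=at'$ gives $\mathbf P(\sin(v,U)\le a)\le a^{m-1}$. Now use a union bound.

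(iii) Since $\hat u_j^\top B_j\hat u_j\ge u^\top B_ju$,
$$q\sin^2(\hat u_j,u)\le\langle\Delta,\hat u_j\hat u_j^\top-uu^\top\rangle\le\sqrt2\,\|\Delta\|_F\sin(\hat u_j,u).\qquad\square$$

The matrices $M$, $D(\hat\lambda)$ and $\hat M_s$ have the required equivariance. This proves all claims of exactness.

**Lemma 2.** *For $\mathcal I\subseteq\{1,\dots,d\}$ and a measurable function $h$,*
$$\mathbf E\Big\|\sum_{i\in\mathcal I}h(|e_i|^2)A(e_i)\Big\|_F^2\le\sum_{i,j\in\mathcal I}\Sigma_{ij}^2\,c_ic_j,\qquad c_i^2=\mathbf E\big[|g|^4h(\sigma_i^2|g|^2)^2\big],$$
*provided the $c_i$ are finite.*

*Proof.* Discard the coordinates with $\sigma_i=0$ and write $e_i=\sigma_ig_i$. Then $\mathbf Eg_ig_j^\top=\nu_{ij}I$ with $\nu_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$. The function $f_i(g)=h(\sigma_i^2|g|^2)A(g)$ has $L^2$ norm at most $c_i$. It is even, and it is centered because $A$ averages to zero on spheres. Its Hermite expansion therefore starts at degree two or higher.

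By Mehler's formula, the components of degree $k$ enter $\mathbf E\langle f_i(g_i),f_j(g_j)\rangle$ with the factor $\nu_{ij}^k$. So this expectation is at most $\nu_{ij}^2c_ic_j$. Multiply by $\sigma_i^2\sigma_j^2$ and sum. $\square$

**Lemma 3.** *(i) If $S\subseteq\mathcal I$, then $\sum_{i\in\mathcal I}A(x_i)=QA(u)+\Delta_1+\Delta_2$, where*
$$\mathbf E\|\Delta_1\|_F^2\le4mQ\|\Sigma_{SS}\|_F,\qquad\mathbf E\|\Delta_2\|_F^2\le2m^2\|\Sigma_{\mathcal I\mathcal I}\|_F^2 .$$
*(ii) For every $\theta$ and $\epsilon>0$, $\ \mathbf P(\|M\|_F\le\epsilon^2\|\Sigma\|_F)\le3\epsilon$.*

*Proof.* (i) Let $\xi=\sum_i\theta_ie_i$, and let $\Delta_1$ be the traceless part of $u\xi^\top+\xi u^\top$. Then $\|\Delta_1\|_F\le2|\xi|$ and $\mathbf E|\xi|^2=m\,\theta^\top\Sigma\theta$. The rest is $\Delta_2=\sum_{i\in\mathcal I}A(e_i)$, to which Lemma 2 applies with $h=1$.

(ii) Take a unit vector $v\perp u$ and put $y=Xu$. Then $\|M\|_F\ge|v^\top Mu|=|\langle Xv,y\rangle|$. Since $Xv\sim\mathcal N(0,\Sigma)$ is independent of $y\sim\mathcal N(\theta,\Sigma)$, the last quantity has the law of $|\gamma|(y^\top\Sigma y)^{1/2}$, with $\gamma$ an independent standard normal variable. If $\ell_k$ are the eigenvalues of $\Sigma$, then for $t>0$,
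$$\mathbf Ee^{-t\,y^\top\Sigma y}\le\prod_k(1+2t\ell_k^2)^{-1/2}\le(1+2t\|\Sigma\|_F^2)^{-1/2}.$$
Taking $t=(\epsilon\|\Sigma\|_F)^{-2}$ gives $\mathbf P(y^\top\Sigma y\le\epsilon^2\|\Sigma\|_F^2)\le e\epsilon/\sqrt2\le2\epsilon$. Also $\mathbf P(|\gamma|\le\epsilon)\le\epsilon$. $\square$

### 5.2. Proofs for Section 2 (unknown sparsity)

#### 5.2.1. Proof of Theorem 1

The test is invariant under multiplying $X$ by a positive scalar, so assume $\sigma=1$. Put $a=(\alpha/2)^{1/(m-1)}$. By Lemma 1(ii), the test rejects if $\sin(\hat u_j,u)\le a$ for $j=1$ or $j=2$. We will use
$$\log(1/\alpha)\le\kappa,\qquad m/a^2\lesssim\kappa,\qquad e^m\lesssim a/\alpha.\tag{3}$$

The first bound follows from $e^t-1\ge t$. For the second, note that $m/a^2\le8(m-1)\alpha^{-2/(m-1)}$ and $m-1\le2\log(1/\alpha)$. If $m<n$, then $\alpha^{-2/(m-1)}\le e^2$ and the first bound applies. If $m=n$, then $\alpha^{-2/(n-1)}\ge2$, so $(n-1)\alpha^{-2/(n-1)}\le2\kappa$. For the third, $\log(1/\alpha)\ge m-2$ gives $a/\alpha\ge\frac12\alpha^{-(m-2)/(m-1)}\ge\frac12e^{m-3}$.

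Assume that $Q\ge L[\phi(s,\rho^2)+(s\wedge\rho)\kappa]$, where $L\ge1$ will be chosen large in terms of $\eta$. No implied constant below depends on $L$. By Lemma 3 and Markov's inequality, with probability at least $1-\eta/4$,
$$\|M-QA(u)\|_F\lesssim_\eta m\rho+\sqrt{m\rho Q},\qquad\rho\lesssim_\eta\|M\|_F.\tag{4}$$

**Case I: $s>\rho$.** By (3), $m\rho/Q\lesssim a^2/L$. Then (4) and Lemma 1(iii) give $\sin(\hat u_1,u)\lesssim_\eta a/\sqrt L$, which suffices.

**Case II: $s\le\rho$.** Now (3) gives
$$ms/Q\lesssim a^2/L.\tag{5}$$
Put $T=\|M\|_F/\alpha$. Under (4) we have $\|M\|_F\lesssim_\eta Q+m\rho$ and $Q\lesssim_\eta\|M\|_F+m\rho$. Hence, for a suitable $C_1=C_1(\eta)\ge1$, the deterministic number $T_+=C_1(Q+m\rho)/\alpha$ satisfies
$$T\le T_+\lesssim_\eta mT\tag{6}$$
whenever (4) holds.

*Step 1: a bound on the exponent.* Write $x_i=y_iu+z_i$ with $z_i\perp u$. The family $(z_i)$ is independent of $y=(y_i)$. Since $\mathbf E\sum_{i\in S}(y_i-\theta_i)^2\le s$, the event
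$$\sum_{i\in S}y_i^2\ge Q/4\tag{7}$$
has probability at least $1-4s/Q\ge1-\eta/4$ for large $L$. Let $w_\lambda(t)=e^{\lambda t}-1$ and
$$G(\lambda)=\sum_{i\in S}y_i^2\,w_\lambda(y_i^2),\qquad H(\lambda)=\sum_{i\in S}|x_i|^2w_\lambda(|x_i|^2)\ \ge G(\lambda).$$
On (7), define $\lambda_*$ by $G(\lambda_*)=4T_+$. It is a function of $y$ only.

The map $t\mapsto tw_\lambda(t)$ is convex and increasing on $[0,\infty)$ and vanishes at zero, so Jensen's inequality gives $G(\lambda)\ge\frac Q4w_\lambda(\frac Q{4s})$. For large $L$ we have $Q\ge ms$, and hence $T_+/Q\le C_1(1+\rho/s)/\alpha$. Therefore
$$\lambda_*\le\frac{4s}Q\log\Big(1+\frac{16T_+}Q\Big)\lesssim_\eta\frac sQ\big[\log(1+\rho^2/s^2)+\kappa\big]\le\frac1L .$$
Thus $\lambda_*\le\lambda_0:=C_2(\eta)/L$, and we take $L$ large enough that $\lambda_0\le1/8$.

*Step 2: coordinates outside the support.* Let $N(\lambda)=\sum_{i\notin S}w_\lambda(|e_i|^2)A(e_i)$. Apply Lemma 2 with $h(t)=te^{\lambda t}$. By (2), for $\lambda\le1/8$,
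$$\mathbf E\|N'(\lambda)\|_F^2\le\rho^2\,\mathbf E|g|^8e^{|g|^2/4}\lesssim e^{2m}\rho^2 .$$
Since $N(0)=0$, integration gives $\mathbf E\sup_{0\le\lambda\le\lambda_0}\|N(\lambda)\|_F\lesssim\lambda_0e^m\rho$. By (3) and (4), outside a further event of probability $\eta/4$,
$$\sup_{0\le\lambda\le\lambda_0}\|N(\lambda)\|_F\lesssim_\eta aT/L.\tag{8}$$

*Step 3: coordinates in the support.* Since $w_\lambda$ is increasing, Chebyshev's sum inequality gives $\sum_{S}t_i\sum_Sw_\lambda(t_i)\le s\sum_St_iw_\lambda(t_i)$ for all $t_i\ge0$. On (7), it follows that
$$\sum_{i\in S}w_\lambda(y_i^2)\le\frac{4s}QG(\lambda),\qquad\sum_{i\in S}w_\lambda(|x_i|^2)\le\frac{4s}QH(\lambda).\tag{9}$$
Put
$$\Xi=\sum_{i\in S}w_{\lambda_*}(|x_i|^2)\,|z_i|^2\,\mathbf 1\{|z_i|^2>8m\}.$$
We have $w_{\lambda_*}(|x_i|^2)\le(w_{\lambda_*}(y_i^2)+1)e^{|z_i|^2/8}$, and $|z_i|$ is stochastically smaller than $|g|$. By (2),
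$$\mathbf E|g|^2e^{|g|^2/8}\mathbf 1\{|g|^2>8m\}\le e^{-m}\,\mathbf E|g|^2e^{|g|^2/4}\lesssim1 .$$
Hence (9) and $Q\le T_+$ give $\mathbf E[\Xi\mid y]\lesssim sT_+/Q$ on (7). By Markov's inequality and (6), we get $\Xi\lesssim_\eta msT/Q$ outside a last event of probability $\eta/4$. Together with (9) and (5), this yields, for all $0\le\lambda\le\lambda_*$,
$$\sum_{i\in S}w_\lambda(|x_i|^2)|z_i|^2\le\frac{32ms}QH(\lambda)+\Xi\lesssim_\eta\frac{a^2}L\big(H(\lambda)+T\big).\tag{10}$$

*Step 4: conclusion.* The bounds above hold together with probability at least $1-\eta$. Note that $\|A(x_i)-|x_i|^2A(u)\|_F=\sqrt2\,|x_i||z_i|$. By the Cauchy–Schwarz inequality, (10) and (8), for $L$ large enough,
$$\|D(\lambda)-H(\lambda)A(u)\|_F\le\frac a{20}\big(H(\lambda)+T\big)\qquad\text{for all }0\le\lambda\le\lambda_*.\tag{11}$$

Since $H(\lambda_*)\ge4T$ and $\|A(u)\|_F\ge1/\sqrt2$, this gives $\|D(\lambda_*)\|_F>T$. By continuity, $\hat\lambda\le\lambda_*$ and $\|D(\hat\lambda)\|_F=T>0$. Applying (11) at $\hat\lambda$ gives $T\le2H(\hat\lambda)$. Lemma 1(iii) now yields $\sin(\hat u_2,u)\le3\sqrt2\,a/20\le a$. $\square$

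#### 5.2.2. Proof of Theorem 2

Suppose that a valid test has power at least $3/4$ at all alternatives in the definition of $r^*(s,\rho)$ with $\|\theta\|_2\ge r$. Put
$$b=\max\{1,\lfloor(s\wedge\rho)/2\rfloor\},\qquad k=\lfloor\rho/(2b)\rfloor\ge1 .$$
As in [16], let $\Sigma_0$ be block diagonal, with $k$ all-ones blocks of size $b$ followed by an identity block. Then $kb\le d$ and $\|\Sigma_0\|_F^2\le kb^2+d\le\rho^2$, so $\Sigma_0\in\mathcal M_\rho$. We represent the full data by $X$ with $m=n$. When $\theta$ is constant on an all-ones block, the rows of that block coincide.

*The first term.* Put the mean $\mu$ on one of the $k$ blocks, chosen uniformly, where $\mu^2=\log(1+k/4)$. The $\chi^2$ divergence of this mixture from $\mathbf P_{0,\Sigma_0}$ is $(e^{\mu^2}-1)/k=1/4$. The total variation distance is then at most $1/4$, so the average power is at most $1/2$. Hence
$$r^2\ge b\log(1+k/4)\asymp\phi(s,\rho^2).$$

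*The second term.* Put the mean $\mu\sim\mathcal N(0,nh)$ on the first block, where $nh=100r^2/b$. Then $\|\theta\|_2\ge r$ with probability at least $0.92$, so the test rejects with probability at least $0.69$ under the resulting mixture $P_1$. The common row $x$ of the first block has law $\mathcal N(0,I_n+nh\,uu^\top)$.

Let $P_0$ be the null law obtained by multiplying the first block of $\Sigma_0$ by $1+h$. Under $P_1$, the variable $\gamma=\langle x,u\rangle/\sqrt{1+nh}$ is standard normal, and
$$\frac{dP_1}{dP_0}\le(1+h)^{(n-1)/2}\exp\Big(\frac{(n-1)h\,\gamma^2}{2(1+h)}\Big).$$
The event $\{\gamma^2\le4\}$ has $P_1$-probability at least $0.95$. On it, the right-hand side is at most $(1+e^4h)^{(n-1)/2}$, because $e^{4t}\le1+(e^4-1)t$ on $[0,1]$. Validity under $P_0$ gives
$$\tfrac12\le\alpha\,(1+e^4h)^{(n-1)/2}.$$

For $n=1$ this is impossible. For $n\ge2$, put $\zeta=(2\alpha)^{-2/(n-1)}$ and $\zeta_0=2^{2/(n-1)}\le\zeta\wedge4$. Then
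$$\frac\kappa{n-1}=\zeta_0(\zeta-1)+(\zeta_0-1)\le5(\zeta-1)\le5e^4h .$$
Hence $r^2=bnh/100\gtrsim(s\wedge\rho)\kappa$. $\square$

#### 5.2.3. Proof of Proposition 1

Take $m=n$. The Student statistics are functions of the directions $x_i/|x_i|$. When $\theta_i=\mu\ge1$, the density of this direction with respect to $\omega$ is at most
$$\mathbf Ee^{\mu|g|-\mu^2/2}=C_n\int_0^\infty t^{n-1}e^{-(t-\mu)^2/2}\,dt\le C_n'\mu^{n-1}.$$
Form $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates, and put the mean $\mu$ on one uniformly chosen coordinate in each group. The $\chi^2$ divergence between the laws of the directions under this mixture and under $H_0$ is at most $\exp(2C_n'\mu^{n-1}s^2/d)-1$. For $\mu^{n-1}=d/(10C_n's^2)$ it is below $1/4$, so the average power is at most $1/2$. $\square$

### 5.3. Proofs for Section 3 (known sparsity)

The function $R$ is continuous and decreasing, so $\psi(s,\Sigma)=s\tau=R(\tau)$ at the minimizing $\tau$. From the definition, $\psi(s,\Sigma)$ is non-decreasing in $s$ and $\psi(s,\Sigma)/s$ is non-increasing.

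**Lemma 4.** *Let $2\le m\le n$, $1\le s_0\le s$ and $\theta\in B_0(s_0)$. Then $\hat M_s=QA(u)+\Delta+\Delta'$, where*
$$\mathbf E\|\Delta\|_F\lesssim m\,\psi(s,\Sigma),\qquad\mathbf E\|\Delta'\|_F^2\lesssim mQ\,\psi(s_0,\Sigma).$$

*Proof.* We first show that
$$\|\Sigma_{SS}\|_F\le(1+e)\,\psi(s_0,\Sigma).\tag{12}$$
Let $\tau_0$ be the minimizer for $s_0$. Split $S$ into $S_1=\{i\in S:\sigma_i^2\le\tau_0\}$ and $S_2=S\setminus S_1$. If $\Sigma$ is the Gram matrix of vectors $v_i$, then $\|\Sigma_{SS}\|_F=\|\sum_{i\in S}v_iv_i^\top\|_F$. The triangle inequality gives
$$\|\Sigma_{SS}\|_F\le\operatorname{tr}\Sigma_{S_1S_1}+\|\Sigma_{S_2S_2}\|_F\le s_0\tau_0+eR(\tau_0),$$
which is (12). By Lemma 3(i) with $\mathcal I=S$, it remains to prove that $\mathbf E\|\hat M_s-\sum_{i\in S}A(x_i)\|_F\lesssim m\psi$, where $\psi=\psi(s,\Sigma)=s\tau$.

Write $M_j=B_j+N_j$, the contributions of $S$ and of its complement. Then $\|B_j\|_F\le s2^{j+1}$. If shell $j$ is discarded, then $\|N_j\|_F\ge\|M_j\|_F/2>s2^{j+1}$, and hence $\|M_j\|_F\le\|N_j\|_F^2/(s2^j)$. Choose $j_0$ with $8m\tau\le2^{j_0}<16m\tau$. Treating $j\ge j_0$ and $j<j_0$ separately gives
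$$\Big\|\hat M_s-\sum_{i\in S}A(x_i)\Big\|_F\le\Big\|\sum_{j\ge j_0}N_j\Big\|_F+\sum_{j\ge j_0}\frac{\|N_j\|_F^2}{s2^j}+\sum_{j<j_0}6s2^j .\tag{13}$$

By (2) with $t=1/(4m)$,
$$\mathbf E|g|^4\mathbf 1\{\sigma_i^2|g|^2>8m\tau\}\lesssim m^2e^{-2\tau/\sigma_i^2}.$$
Lemma 2 then shows that $\sum_{j\ge j_0}N_j$, and each $N_j$ with $j\ge j_0$, has second moment $\lesssim m^2R(\tau)^2=m^2\psi^2$. Since $s2^{j_0}\asymp m\psi$, each of the three terms in (13) has expectation $\lesssim m\psi$. $\square$

*Proof of Theorem 3.* (i) By Lemma 4 with $s_0=s$ and Lemma 1(iii), with probability at least $1-\eta$,
$$\sin(\hat v_s,u)\lesssim_\eta m\psi/Q+\sqrt{m\psi/Q}.$$
By (3), this sine is at most $a$ if $Q\ge C_\eta\kappa\psi$ with $C_\eta$ large. The test then rejects, by Lemma 1(ii).

(ii) For $m=2$ we have $\|A(u)\|_F=1/\sqrt2$, so $|\hat N_s^2-Q|\le\sqrt2(\|\Delta\|_F+\|\Delta'\|_F)$. If $Q=0$, then $\Delta'=0$ and the claim follows. Otherwise,
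$$(\hat N_s-\sqrt Q)^2\le\min\Big\{|\hat N_s^2-Q|,\ \frac{|\hat N_s^2-Q|^2}Q\Big\}\lesssim\|\Delta\|_F+\frac{\|\Delta'\|_F^2}Q,$$
as one sees by considering which of the two norms is larger. Take expectations. $\square$

### 5.4. Proof of Theorem 4

*Upper bound.* Here the constants may depend on $n$, $\alpha$ and $\eta$. Take $m=n$ and
$$q=\Big(\frac{\log d}{\log\log d}\Big)^{1/(n-1)},\qquad J=\Big\lceil\frac{\log d}{\log q}\Big\rceil\le Cq^{n-1}.$$
Reject when $\hat p(\hat v_q,\hat v_{q^2},\dots,\hat v_{q^J})\le\alpha$. This test is exact by Lemma 1(i).

Let $s_0=\|\theta\|_0$ and $\psi_0=\psi(s_0,\Sigma)$, and suppose that $Q\ge Lq^2\psi_0$ with $L\ge1$. Some grid point $s$ lies in $[s_0,qs_0]$, and then $\psi(s,\Sigma)\le q\psi_0$. By Lemmas 4 and 1(iii), with probability at least $1-\eta$,
$$\sin(\hat v_s,u)\le C\Big(\frac{q\psi_0}Q+\sqrt{\frac{\psi_0}Q}\Big)\le\frac{2C}{q\sqrt L}.$$
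Lemma 1(ii) gives $\hat p\le C'L^{-(n-1)/2}$, which is at most $\alpha$ for large $L$.

*Lower bound.* Put
$$J=\Big\lfloor\frac{\log d}{8\log\log d}\Big\rfloor,\qquad B=J^4,\qquad\delta=(4/J)^{1/(n-1)} .$$
For large $d$ we have $B^{-1/2}\le\delta^2\le1/4$. Let $\Sigma_0$ be block diagonal. For $1\le j\le J$, its $j$th block has size $s_j=B^{2(J-j)}$ and all entries equal to $B^j$. The remaining entries are zero. This is possible because $\sum_js_j\le J^{8J}\le d$.

Alternative $j$ has covariance $\Sigma^{(j)}$, obtained by multiplying block $j$ by $\delta^2$. Its mean equals $B^{j/2}\mu$ on block $j$ and zero elsewhere, with $\mu\sim\mathcal N(0,1-\delta^2)$.

To bound $\psi(s_j,\Sigma^{(j)})$, take $\tau=\delta^2B^j$. Summing over the blocks gives
$$R(\tau)\le s_jB^j\Big[\delta^2+\sum_{k\ge1}B^{-k}+\sum_{k\ge1}B^ke^{-\delta^2B^k}\Big].$$
Since $\delta^2B^k\ge B^{k/2}$ and $e^{-t}\le24t^{-4}$, the bracket is at most $\delta^2+50/B\le51\delta^2$. Hence
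$$\|\theta\|_2^2=s_jB^j\mu^2\ge\frac{\mu^2}{51\delta^2}\,\psi(s_j,\Sigma^{(j)}).\tag{14}$$

Take $m=n$ and divide the common row of block $j$ by $B^{j/2}$. Under $\mathbf P_{0,\Sigma_0}$, these $J$ vectors are independent $\mathcal N(0,I_n)$. Under alternative $j$, averaged over $\mu$, only the $j$th vector changes. It is centered Gaussian, with variance $1$ along $u$ and $\delta^2$ in the orthogonal directions. The likelihood ratio $\Lambda_j$ is therefore at most $\delta^{-(n-1)}=J/4$.

Under the null, the $\Lambda_j$ are independent with mean one, so their average has variance at most $1/4$. Every valid test thus has average power at most $\alpha+1/4\le1/2$ over these alternatives.

On the other hand, $\mathbf P(|\mu|\ge1/10)\ge0.9$. If $K=(5100\,\delta^2)^{-1}$ were admissible in the definition of $K^*(d)$, then by (14) some valid test would have average power at least $0.9\cdot\frac34>\frac12$. Hence $K^*(d)\ge(J/4)^{2/(n-1)}/5100$. $\square$
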